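# Hölder Continuity of Solutions to Parametric Generalized Vector Quasiequilibrium Problems: When Convexlikeness Is Redundant

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider parametric generalized vector quasiequilibrium problems with Hölder data. Their linear scalarizations are assumed to be solvable and to satisfy a monotonicity condition that dominates the motion of the constraints. Peng (2012) proved that the solution mapping is then Hölder continuous if the objective is also convexlike. We show that convexlikeness can be deleted when the objective is vector valued, convex valued, or strongly cone-monotone, provided that the objective space is finite dimensional or the image sets are weakly compact. We also obtain an error bound and weaken the assumption on the constraints. Counterexamples show that neither restriction can simply be omitted. In particular, convexlikeness is redundant for all convex-valued objectives if and only if the objective space is finite dimensional.

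## 1. Introduction

Vector optimization problems and vector variational inequalities can be written as vector equilibrium problems. When the feasible set depends on the unknown, one speaks of a quasiequilibrium problem. A basic question of sensitivity analysis is how far the solutions move when the data are perturbed. A vector problem typically has a continuum of weak solutions, so one looks for an estimate in the Hausdorff distance.

Much of the Hölder theory concerns unique solutions; see Yen [1] for variational inequalities and Anh and Khanh [2, 3] for quasiequilibrium problems. Lee et al. [4] treated the solution sets of vector variational inequalities. For vector equilibrium problems, three approaches are closest to this paper. Li et al. [5, 6] allow many solutions, but their hypotheses refer to the unknown solution sets. Chen [7] and Chen et al. [8] avoid convexity by nonlinear scalarization, but their results concern a unique solution. S. J. Li and X. B. Li [9] use linear scalarization, which allows many solutions and needs no description of them, but they assume cone convexity. Hu [10] carried the last approach over to quasiequilibrium problems, and Peng [11, Theorem 3.6] to set-valued convexlike objectives. In this approach, convexity serves to show that every weak solution solves some scalarized problem.

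We prove that this property follows, up to closure, from the other hypotheses of [11] under two conditions:

1. the objective has cone-convex values (as every vector-valued objective does), or it is strongly cone-monotone;
2. the objective space is finite dimensional, or the images of the feasible sets are weakly compact.

The Hölder estimate of [11] then holds with the same exponents and no larger constants. No convexity is required of the feasible sets or of the dependence of the objective on its arguments, and the solution need not be unique. We also relax the assumption on the constraints. For vector-valued objectives and constraints of Hölder order at most one in the unknown, we show that the hypotheses of [11] force a unique solution, whereas ours do not.

The proof applies Fan's inequality [12] on the base of the dual cone. Taking a fixed point in a set of prices or weights is an idea from general equilibrium theory; see Debreu [13] and Negishi [14]. That uniqueness of minimizers can replace convexity is known from Ricceri's minimax theorems [15]. Here the scalarized solutions need not minimize the function being tested, and monotonicity takes over the role of minimality.

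Section 2 states the problem, the hypotheses, and the known results that we use. Section 3 contains the error bound, the Hölder estimate, the comparison with [11], and the counterexamples.

## 2. Preliminaries

Let $X,\Lambda,M$ be metric spaces, with every metric denoted by $d$. We write $d_H$ for the Hausdorff distance and $t^-=\max\{-t,0\}$. Local statements are obtained by taking $\Lambda$ and $M$ to be neighborhoods of the reference parameters.

Let $Y\ne\{0\}$ be a real Hausdorff topological vector space, $C\subset Y$ a pointed closed convex cone, and $e\in\operatorname{int}C$. Put
$$[-e,e]=(e-C)\cap(-e+C),\qquad B_e^*=\{\xi\in Y^*:\xi\ge0\text{ on }C,\ \xi(e)=1\}.$$
The set $B_e^*$ is nonempty, convex, equicontinuous, and weak\* compact, and its elements are bounded by $1$ in absolute value on $[-e,e]$. Moreover, $z\in C$ if and only if $\xi(z)\ge0$ for all $\xi\in B_e^*$. *Weakly compact* will mean compact in the topology generated by $B_e^*$. Ordinary weak compactness implies this property.

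Let $K:X\times\Lambda\rightrightarrows X$, let $F:X\times X\times M\rightrightarrows Y$ have nonempty values, and set
$$E(\lambda)=\{x:x\in K(x,\lambda)\},\qquad D=\bigcup_{\lambda\in\Lambda}E(\lambda),\qquad Z(x,\lambda,\mu)=\bigcup_{y\in K(x,\lambda)}F(x,y,\mu).$$
The problem is to find $x\in E(\lambda)$ such that
$$F(x,y,\mu)\cap(-\operatorname{int}C)=\emptyset\qquad\text{for all }y\in K(x,\lambda).\tag{PGVQEP}$$
Its solution set is $S(\lambda,\mu)$. For $\varepsilon\ge0$, let $S^\varepsilon(\lambda,\mu)$ be the solution set with $F+\varepsilon e$ in place of $F$.

For $\xi\in B_e^*$, put $\varphi_\xi(x,y,\mu)=\inf\xi(F(x,y,\mu))$. These infima are assumed finite throughout, as they implicitly are in [11]. They are concave in $\xi$. Define
$$S_\xi(\lambda,\mu)=\{x\in E(\lambda):\varphi_\xi(x,y,\mu)\ge0\ \ \forall y\in K(x,\lambda)\},\qquad \Sigma(\lambda,\mu)=\bigcup_{\xi\in B_e^*}S_\xi(\lambda,\mu).$$
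Each $\xi\in B_e^*$ is negative on $-\operatorname{int}C$, so $\Sigma(\lambda,\mu)\subset S(\lambda,\mu)$.

**Definition 2.1.** A set $A\subset Y$ is *$C$-convex* if $A+\operatorname{int}C$ is convex. The problem is *convexlike* if $Z(x,\lambda,\mu)$ is $C$-convex for all $\lambda,\mu$ and $x\in E(\lambda)$.

**Definition 2.2.** A *comparison map* is a map $T:D\times D\to X$ such that $d(T(x,u),T(x,v))\le L\,d(u,v)$ for some constant $L$ and all $x,u,v\in D$.

The basic choice is $T(x,u)=u$. Fix a comparison map and let $Q=T(D\times D)\cup K(D\times\Lambda)$. In the following hypotheses, $\ell_i,m_i\ge0$ and $\alpha_i,\gamma_i,\beta,h>0$ are constants. The conditions are imposed for all $\lambda,\lambda'\in\Lambda$, $\mu,\mu'\in M$, and $\xi\in B_e^*$.

**(H0)** $S_\xi(\lambda,\mu)\neq\emptyset$.

**(H1)** For $x\in E(\lambda)$ and $u\in E(\lambda')$, there are $w\in Q$ and $y\in K(x,\lambda)$ with
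$$d(T(x,u),w)\le\ell_2d^{\alpha_2}(\lambda,\lambda'),\qquad d(w,y)\le\ell_1d^{\alpha_1}(x,u).$$

**(H2)** $F(x,T(x,u),\mu)\subset F(x,T(x,u),\mu')+m_1d^{\gamma_1}(\mu,\mu')[-e,e]$ for $x,u\in D$.

**(H3)** $F(x,y,\mu)\subset F(x,y',\mu)+m_2d^{\gamma_2}(y,y')[-e,e]$ for $x\in D$ and $y,y'\in Q$.

**(H4)** $h\,d^\beta(x,u)\le\varphi_\xi(x,T(x,u),\mu)^-+\varphi_\xi(u,T(u,x),\mu)^-$ for $x,u\in D$.

**(H5)** $\alpha_1\gamma_2=\beta$ and $\kappa:=h-2\theta>0$, where $\theta:=m_2\ell_1^{\gamma_2}$.

**Definition 2.3.** The mapping $F$ is *strongly $C$-monotone along $T$* if, with the above $h$ and $\beta$,
$$F(x,T(x,u),\mu)+F(u,T(u,x),\mu)+h\,d^\beta(x,u)e\subset-C\tag{2.1}$$
for all $\mu\in M$ and all distinct $x,u\in D$. This condition implies (H4).

*Special Cases*

(i) Let $T(x,u)=u$. If $K$ is $(\ell_1\cdot\alpha_1,\ell_2\cdot\alpha_2)$-Hölder continuous in the sense of [11], then (H1) holds with $w\in K(u,\lambda)$. Thus the hypotheses of [11, Theorem 3.6] give (H0)–(H5) together with convexlikeness. In [11], convexlikeness and continuity in $y$ are stated on $D$ but used on the sets $K(x,\lambda)$. We read them as holding where they are used.

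(ii) Let $X$ be normed and $K(x,\lambda)=v(x)+K_0(\lambda)$, where $v$ is Lipschitz and $K_0$ is $\ell_2\cdot\alpha_2$-Hölder continuous. Then $T(x,u)=u-v(u)+v(x)$ satisfies (H1) with $\ell_1=0$ and any $\alpha_1$, so (H5) is no restriction. This choice reflects the classical change of variables for moving sets; see [16, Section 3].

We need four known results. The first consists of two standard consequences of the separation theorem.

**Lemma 2.4.** *Let $A\subset Y$ be nonempty.*

(a) *If $A$ is $C$-convex and disjoint from $-\operatorname{int}C$, then some $\xi\in B_e^*$ is nonnegative on $A$.*

(b) *If $A$ is convex, $\eta_1,\dots,\eta_n\in B_e^*$, and $\max_i\eta_i\ge r$ on $A$, then some convex combination $\eta$ of the $\eta_i$ satisfies $\eta\ge r$ on $A$.*

**Lemma 2.5** (Fan [12]). *Let $\Delta\subset\mathbb R^n$ be nonempty, compact, and convex. Let $\Phi:\Delta\times\Delta\to\mathbb R$ be continuous in its first variable and concave in its second, with $\Phi(a,a)\le0$ for all $a$. Then some $\bar a\in\Delta$ satisfies $\Phi(\bar a,b)\le0$ for all $b\in\Delta$.*

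**Lemma 2.6** (Sierpiński [17]). *If $[0,1]$ is a union of countably many pairwise disjoint closed sets, then only one of them is nonempty.*

**Lemma 2.7** (Lin and Sternfeld [18]). *If a convex subset $W$ of a normed space is not totally bounded, then there is a Lipschitz map $g:W\to W$ with $\inf_{w\in W}\|g(w)-w\|>0$.*

## 3. Main Results

In Lemmas 3.1–3.4 we assume (H0)–(H5). Put
$$\psi_\xi(x,u,\mu)=\varphi_\xi(x,T(x,u),\mu)+\theta d^\beta(x,u)\qquad(x,u\in D).$$
An inclusion $A\subset A'+r[-e,e]$ gives $\inf\xi(A)\ge\inf\xi(A')-r$. Hence (H2) and (H3) pass to $\varphi_\xi$ with the same constants. The first lemma adapts the two-point argument of [3, 11].

**Lemma 3.1.** *Each $S_\xi(\lambda,\mu)$ consists of one point $x_\xi(\lambda,\mu)$, and*
$$d\big(x_\xi(\lambda_1,\mu_1),x_\xi(\lambda_2,\mu_2)\big)\le\left(\frac{m_1d^{\gamma_1}(\mu_1,\mu_2)+2m_2\ell_2^{\gamma_2}d^{\alpha_2\gamma_2}(\lambda_1,\lambda_2)}{\kappa}\right)^{1/\beta}.\tag{3.1}$$
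*Moreover, for $x_\xi=x_\xi(\lambda,\mu)$ and $x\in E(\lambda)$,*
$$\psi_\xi(x_\xi,x,\mu)\ge0,\qquad\text{and}\qquad\psi_\xi(x,x_\xi,\mu)\le-\kappa d^\beta(x,x_\xi)\ \text{ if }x\ne x_\xi.\tag{3.2}$$

*Proof.* By (H4) and (H5),
$$\kappa d^\beta(x,u)\le\psi_\xi(x,u,\mu)^-+\psi_\xi(u,x,\mu)^-\qquad(x,u\in D).\tag{3.3}$$
Let $x\in S_\xi(\lambda_1,\mu_1)$ and $u\in E(\lambda_2)$, and put $b=m_2\ell_2^{\gamma_2}d^{\alpha_2\gamma_2}(\lambda_1,\lambda_2)$. Choose $w,y$ by (H1). Two applications of (H3) give
$$0\le\varphi_\xi(x,y,\mu_1)\le\psi_\xi(x,u,\mu_1)+b.\tag{3.4}$$
If $u\in S_\xi(\lambda_2,\mu_2)$, the same argument and (H2) give $\psi_\xi(u,x,\mu_1)\ge-b-m_1d^{\gamma_1}(\mu_1,\mu_2)$. Substitution in (3.3) proves uniqueness and (3.1). The first inequality in (3.2) is (3.4) with $\lambda_1=\lambda_2$. The second then follows from (3.3). □

Until the end of the proof of Theorem 3.5, we fix $(\lambda,\mu)$ and omit it from the notation. Define a pseudometric on $D$ by
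$$\rho(u,v)=\sup_{x\in D,\ \xi\in B_e^*}\big|\varphi_\xi(x,T(x,u))-\varphi_\xi(x,T(x,v))\big|.$$
With $m=m_2L^{\gamma_2}$, we have
$$\rho(u,v)\le m\,d^{\gamma_2}(u,v),\qquad\psi_\zeta(x,u)\ge\psi_\zeta(x,x)-\rho(x,u).\tag{3.5}$$
If $\xi,\zeta\in B_e^*$, $t\in[0,1]$, and $\eta=(1-t)\xi+t\zeta$, then
$$\kappa d^\beta(x_\xi,x_\eta)\le t\big(\psi_\zeta(x_\xi,x_\xi)^-+\rho(x_\xi,x_\eta)\big).\tag{3.6}$$
Indeed, for $x_\xi\ne x_\eta$, concavity and (3.2) give
$$-\kappa d^\beta(x_\xi,x_\eta)\ge\psi_\eta(x_\xi,x_\eta)\ge(1-t)\psi_\xi(x_\xi,x_\eta)+t\psi_\zeta(x_\xi,x_\eta)\ge t\psi_\zeta(x_\xi,x_\eta),$$
and (3.5) applies.

The next lemma allows us to avoid boundedness assumptions on $X$.

**Lemma 3.2.** *For each $x\in E(\lambda)$ there is $c_x\ge0$ such that*
$$\rho(x,x_\xi)\le c_x\big(1+d^\beta(x,x_\xi)\big)\qquad\text{for all }\xi\in B_e^*.$$

*Proof.* If $\gamma_2\le\beta$, take $c_x=m$. Suppose that $q:=\gamma_2/\beta>1$. It suffices to prove $\rho(x_{\xi_0},x_{\xi_1})=0$ for all $\xi_0,\xi_1\in B_e^*$, since $\rho(x,x_\xi)$ is then independent of $\xi$.

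For $s\in[0,1]$, put $\xi_s=(1-s)\xi_0+s\xi_1$, $u(s)=x_{\xi_s}$, and $r(s)=\rho(u(0),u(s))$. Apply (3.6) with $\xi=\xi_s$ and $\eta=\xi_{s'}$. For $s'>s$ use $\zeta=\xi_1$ and $t=(s'-s)/(1-s)$; for $s'<s$ use $\zeta=\xi_0$ and $t=(s-s')/s$. Since $\rho(u(s),u(s'))\le r(s)+r(s')$, there is for each $s$ a finite $b_s$ such that
$$|r(s')-r(s)|\le m\,d^{\gamma_2}(u(s),u(s'))\le m\big[b_s|s'-s|(1+r(s'))\big]^q\qquad(s'\in[0,1]).\tag{3.7}$$

This has two consequences. First, $r^{-1}(J)$ is closed for every compact interval $J$, because $s_k\to s$ and $r(s_k)\in J$ imply $r(s_k)\to r(s)$.

Second, the range of $r$ is Lebesgue null. To see this, note that $r$ is $q$-Hölder on $I_k=\{s:b_s\le k,\ r(s)\le k\}$. Dividing $[0,1]$ into $n$ equal intervals shows that $r(I_k)$ has outer measure $O(n^{1-q})$, hence zero. The sets $I_k$, $k\in\mathbb N$, cover $[0,1]$.

If $r(1)>0$, we can therefore choose $-1=\tau_0<\tau_1<\tau_2<\cdots$ outside the range of $r$, with $0<\tau_1<r(1)$ and $\tau_j\to\infty$. The closed sets $r^{-1}([\tau_j,\tau_{j+1}])$ are pairwise disjoint and cover $[0,1]$. The points $0$ and $1$ lie in different ones, contradicting Lemma 2.6. □

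**Lemma 3.3.** *Let $\eta_1,\dots,\eta_n\in B_e^*$, let $\Delta$ be the unit simplex of $\mathbb R^n$, and put $\xi(a)=\sum_ia_i\eta_i$. Then $a\mapsto x_{\xi(a)}$ is continuous on $\Delta$.*

*Proof.* Fix $a\in\Delta$, and put $x=x_{\xi(a)}$ and $N=\max_i\psi_{\eta_i}(x,x)^-$. For $a'\in\Delta\setminus\{a\}$ close to $a$, the number
$$t=\frac{\|a'-a\|_\infty}{\min\{a_i:a_i>0\}}$$
lies in $(0,1)$, and $b=(a'-(1-t)a)/t$ belongs to $\Delta$. By concavity, $\psi_{\xi(b)}(x,x)^-\le N$. Hence (3.6) and Lemma 3.2 give
$$(\kappa-tc_x)\,d^\beta(x,x_{\xi(a')})\le t(N+c_x).$$
Since $t\to0$ as $a'\to a$, the claim follows. □

The following lemma passes from inequalities for individual functionals, each at its own point, to an inequality for a whole family at one point.

**Lemma 3.4.** *Let $x\in E(\lambda)$, let $P\subset B_e^*$ be a nonempty convex set of finite dimension, and put $\Sigma_P=\{x_\xi:\xi\in P\}$. Let $(\eta,u)\mapsto\chi_\eta(u)$ be a real function on $P\times\Sigma_P$, concave in $\eta$ and continuous in $u$, such that*
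$$\chi_\eta(u)\ge\psi_\eta(x,u),\qquad\chi_\eta(x_\eta)\le-\kappa d^\beta(x,x_\eta)\qquad(\eta\in P,\ u\in\Sigma_P).\tag{3.8}$$
*Then*
$$\inf_{u\in\Sigma_P}\sup_{\eta\in P}\chi_\eta(u)\le-\kappa d^\beta(x,\Sigma_P).$$

*Proof.* Choose $\xi_0$ in the relative interior of $P$ and $t\in(0,1)$ with $tc_x<\kappa$. The set $(1-t)\operatorname{cl}P+t\xi_0$ is a compact subset of the relative interior of $P$, so finitely many simplices contained in $P$ cover it. Let $\eta_1,\dots,\eta_n$ be all their vertices. With the notation of Lemma 3.3, put
$$\Phi(a,b)=\chi_{\xi(b)}(x_{\xi(a)})+\kappa d^\beta(x,x_{\xi(a)}).$$
By Lemma 3.3 and (3.8), Lemma 2.5 applies to $\Phi$. It gives $u\in\Sigma_P$ such that, with $\delta=d(x,u)$,
$$(1-t)\chi_\eta(u)+t\chi_{\xi_0}(u)\le\chi_{(1-t)\eta+t\xi_0}(u)\le-\kappa\delta^\beta\qquad\text{for all }\eta\in P.$$
Put $N=\psi_{\xi_0}(x,x)^-$. By (3.8), (3.5), and Lemma 3.2, we have $\chi_{\xi_0}(u)\ge-N-c_x(1+\delta^\beta)$. Since $\delta\ge d(x,\Sigma_P)$, it follows that
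$$\sup_{\eta\in P}\chi_\eta(u)\le\frac{-(\kappa-tc_x)\,d^\beta(x,\Sigma_P)+t(N+c_x)}{1-t}.$$
Letting $t\downarrow0$ completes the proof. □

**Theorem 3.5.** *Assume* (H0)–(H5) *and the following two conditions:*

(i) *$F$ has $C$-convex values, or $F$ is strongly $C$-monotone along $T$;*

(ii) *$\dim Y<\infty$, or $Z(x,\lambda,\mu)$ is weakly compact for all $\lambda,\mu$ and $x\in E(\lambda)$.*

*Then, for all $(\lambda,\mu)$ and $\varepsilon\ge0$,*
$$d\big(x,\Sigma(\lambda,\mu)\big)\le(\varepsilon/\kappa)^{1/\beta}\qquad\text{for every }x\in S^\varepsilon(\lambda,\mu).\tag{3.9}$$
*In particular, $\Sigma(\lambda,\mu)\subset S(\lambda,\mu)\subset\operatorname{cl}\Sigma(\lambda,\mu)$. If, in addition, $F$ has compact values or $B_e^*$ is a polytope, then $S(\lambda,\mu)=\Sigma(\lambda,\mu)$.*

*Proof.* Let $x\in S^\varepsilon$ and write $Z=Z(x,\lambda,\mu)$. In proving (3.9), we may suppose that $x\notin\Sigma$.

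*Step 1. We construct convex subsets of $Z+C$.* For $u\in\Sigma$, put
$$A(u)=F(x,T(x,u))+\theta d^\beta(x,u)e,$$
so that $\inf\eta(A(u))=\psi_\eta(x,u)$. By (H1) with $\lambda'=\lambda$ and by (H3), some $y\in K(x,\lambda)$ satisfies
$$F(x,T(x,u))\subset F(x,y)+\theta d^\beta(x,u)[-e,e].$$
Hence $A(u)\subset Z+C$. Define
$$G(u)=\begin{cases}A(u)+\operatorname{int}C&\text{if $F$ has $C$-convex values},\\[2pt] \bigcap_{a\in A(u)}(a+C)&\text{otherwise},\end{cases}\qquad\chi_\eta(u)=\inf\eta(G(u)).$$
In both cases $G(u)$ is convex and $G(u)\subset A(u)+C\subset Z+C$. This gives the first inequality in (3.8).

In the first case, $\chi_\eta(u)=\psi_\eta(x,u)$, and the second inequality in (3.8) follows from (3.2).

In the second case, (2.1) holds. Let $u=x_\eta$ and choose any $z\in F(u,T(u,x))$. By (2.1), the point
$$g=-z-(h-\theta)d^\beta(x,u)e$$
belongs to $G(u)$. By (3.2), $\eta(z)\ge-\theta d^\beta(x,u)$, and so $\eta(g)\le-\kappa d^\beta(x,u)$.

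Thus, in both cases, $G(u)$ is nonempty for every $u\in\Sigma$, the function $\chi$ is finite and concave in $\eta$, and (3.8) holds.

To check continuity, let $u,u'\in\Sigma$ and put
$$\omega=m\,d^{\gamma_2}(u,u')+\theta\,|d^\beta(x,u)-d^\beta(x,u')|.$$
Then $A(u)\subset A(u')+\omega[-e,e]$, and likewise with $u,u'$ interchanged. For either definition of $G$, this implies $G(u)+\omega e\subset G(u')$. By symmetry, $|\chi_\eta(u)-\chi_\eta(u')|\le\omega$.

*Step 2. We prove (3.9).* Fix $\varepsilon'>\varepsilon$. We claim that some convex set $P\subset B_e^*$ of finite dimension satisfies
$$\sup_{\eta\in P}\chi_\eta(u)\ge-\varepsilon'\qquad\text{for all }u\in\Sigma.\tag{3.10}$$
Since $x\in S^\varepsilon$, the set $Z+C+\varepsilon e$ is disjoint from $-\operatorname{int}C$. If $\dim Y<\infty$, take $P=B_e^*$ and apply Lemma 2.4(a) to $G(u)+\varepsilon e$.

Suppose instead that $Z$ is weakly compact. By Lemma 2.4(a) applied to singletons, the sets $\{z:\eta(z)>-\varepsilon'\}$, $\eta\in B_e^*$, cover $Z$. A finite subcover gives $\eta_1,\dots,\eta_n$ with $\max_i\eta_i\ge-\varepsilon'$ on $Z+C$. Take $P$ to be their convex hull and apply Lemma 2.4(b) to $G(u)$. This proves the claim.

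Lemma 3.4 and (3.10) now give
$$\kappa d^\beta(x,\Sigma)\le\kappa d^\beta(x,\Sigma_P)\le\varepsilon'.$$
Letting $\varepsilon'\downarrow\varepsilon$ proves (3.9). The case $\varepsilon=0$ gives $S\subset\operatorname{cl}\Sigma$.

*Step 3. We prove the equality.* If $B_e^*$ is a polytope, then $\Sigma$ is compact by Lemma 3.3, and so $S=\Sigma$.

Suppose that $F$ has compact values, and let $x\in S$. There is a net $(\xi_j)$ in $B_e^*$ with $x_{\xi_j}\to x$ that converges weak\* to some $\xi\in B_e^*$. Put $v=x_\xi$, and suppose that $v\ne x$. By (3.2), eventually
$$\psi_{\xi_j}(v,x_{\xi_j})\le-\kappa d^\beta(v,x_{\xi_j}).$$
By (3.5), the left side differs from $\psi_{\xi_j}(v,x)$ by a quantity tending to zero. By equicontinuity, $\xi_j\to\xi$ uniformly on the compact set $F(v,T(v,x))$. Passing to the limit gives $\psi_\xi(v,x)<0$, contrary to (3.2). Hence $x=v\in\Sigma$. □

**Theorem 3.6.** *Assume* (H0)–(H5). *Suppose either that conditions* (i) *and* (ii) *of Theorem 3.5 hold, or that the problem is convexlike. Then each $S(\lambda,\mu)$ is nonempty and connected, and*
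$$d_H\big(S(\lambda_1,\mu_1),S(\lambda_2,\mu_2)\big)\le\left(\frac{m_1d^{\gamma_1}(\mu_1,\mu_2)+2m_2\ell_2^{\gamma_2}d^{\alpha_2\gamma_2}(\lambda_1,\lambda_2)}{h-2m_2\ell_1^{\gamma_2}}\right)^{1/\beta}\tag{3.11}$$
*for all $(\lambda_1,\mu_1),(\lambda_2,\mu_2)\in\Lambda\times M$.*

*If, moreover, $F$ has compact values, or $B_e^*$ is a polytope, or the problem is convexlike, then every point of the graph of $S$ lies on a single-valued selection of $S$ that obeys the same bound.*

*Proof.* In the convexlike case, Lemma 2.4(a) applied to $Z(x,\lambda,\mu)$ gives $S=\Sigma$; this is the argument used in [9, 11]. In the other case, Theorem 3.5 applies. So in either case
$$\emptyset\ne\Sigma(\lambda,\mu)\subset S(\lambda,\mu)\subset\operatorname{cl}\Sigma(\lambda,\mu).$$
By Lemma 3.3, $\Sigma(\lambda,\mu)$ is path connected, so $S(\lambda,\mu)$ is connected. The bound (3.1) does not depend on $\xi$, and the Hausdorff distance is unchanged by taking closures. This proves (3.11). Under the additional assumptions, $S=\Sigma$, and the maps $x_\xi(\cdot,\cdot)$ are the required selections. □

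**Remark 3.7.** Theorem 3.6 compares with [11, Theorem 3.6] as follows.

(a) Varying one parameter at a time turns (3.11) into the bound of [11]. So that theorem is contained in the convexlike case with $T(x,u)=u$.

(b) For a vector-valued objective in $\mathbb R^p$, with any pointed closed convex ordering cone having nonempty interior, (H0)–(H5) alone give every conclusion of Theorems 3.5 and 3.6.

(c) In an arbitrary space $Y$, condition (ii) holds if $K$ and $F$ have compact values. Indeed, by (H3), $F(x,\cdot,\mu)$ is then upper semicontinuous and compact valued on $K(x,\lambda)$ for the topology generated by $B_e^*$.

The next result explains why we allow a general comparison map. If $\alpha_1\le1$, then (H5) forces $\beta\le\gamma_2$, and the vector-valued problem degenerates.

**Proposition 3.8.** *Assume* (H0)–(H5). *If $F$ is single valued and $\beta\le\gamma_2$, then $\Sigma(\lambda,\mu)$ is a singleton. Under the hypotheses of Theorem 3.6, so is $S(\lambda,\mu)$.*

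*Proof.* Fix $(\lambda,\mu)$ and $\xi_0,\xi_1\in B_e^*$. Define $\xi_s$ and $u(s)$ as in Lemma 3.2. The path $u$ is continuous by Lemma 3.3. Fix $s\in(0,1)$, and put
$$v=u(s),\qquad f(w)=(\xi_1-\xi_0)\big(F(v,T(v,w),\mu)\big).$$
Then $|f(w)-f(v)|\le2m\,d^{\gamma_2}(v,w)$. If $(s'-s)f(v)\ge0$ and $w=u(s')\ne v$, then (3.2) gives
$$\kappa d^\beta(v,w)\le\psi_{\xi_s}(v,w,\mu)-\psi_{\xi_{s'}}(v,w,\mu)=-(s'-s)f(w)\le2m|s'-s|\,d^{\gamma_2}(v,w).$$
Since $\beta\le\gamma_2$, this is impossible for $s'$ close to $s$. So $u$ is constant on a nondegenerate closed interval with endpoint $s$, and the value $u(s)$ is taken at a rational point. Thus $u([0,1])$ is a countable connected metric space, hence a singleton. □

**Example 3.9.** Let $X=[-2,2]$, $\Lambda=[1/2,1]$, $M=[1,2]$, $Y=\mathbb R^2$, $C=\mathbb R_+^2$, and $e=(1,1)$. Let $R:[-4,4]\rightrightarrows\mathbb R^2$ be any Hausdorff–Lipschitz mapping with nonempty compact values $R(w)\subset[0,w^2/2]^2$. Define
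$$K(x,\lambda)=\Big[\frac x2-\lambda,\frac x2+\lambda\Big],\qquad F(x,y,\mu)=(y-x)\,(x-\mu,\,x+\mu)+R(y-x).$$
Then $E(\lambda)=[-2\lambda,2\lambda]$. For $T(x,u)=(x+u)/2$, hypothesis (H1) holds with $\ell_1=0$, $\alpha_1=2$, and $\ell_2=\alpha_2=1$. Hypotheses (H2) and (H3) hold with $\gamma_1=\gamma_2=1$. With $w=(u-x)/2$,
$$F(x,T(x,u),\mu)+F(u,T(u,x),\mu)=-\tfrac12(x-u)^2e+R(w)+R(-w),$$
so (2.1) and (H5) hold with $\beta=2$ and $h=1/4$. For $\xi=(\xi^1,\xi^2)\in B_e^*$, the point of $E(\lambda)$ nearest to $(\xi^1-\xi^2)\mu$ belongs to $S_\xi(\lambda,\mu)$. Hence Theorems 3.5 and 3.6 apply, and
$$S(\lambda,\mu)=\big[-\min\{\mu,2\lambda\},\ \min\{\mu,2\lambda\}\big].$$

Now take $R(w)=\{\tfrac12w^2\sin^2(2\pi w)\,e\}$. The compact set $Z(0,\lambda,\mu)$ contains $(0,0)$ and $(-\mu/2,\mu/2)$. If it were $C$-convex, their midpoint would lie in $F(0,y,\mu)+C$ for some $y$. Adding coordinates would force $R(y)=\{0\}$ and then $y=1/4$, which is a contradiction. So the problem is not convexlike.

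The remaining hypotheses of [11] also fail for every choice of constants. Indeed, $K(\cdot,\lambda)$ is not Hölder of any order greater than one, so Proposition 3.8 would make $\Sigma(\lambda,\mu)$ a singleton. Results that yield a unique solution cannot apply either.

Finally, we show that neither condition in Theorem 3.5 can be omitted.

**Theorem 3.10.** *In each of the following settings there is a problem satisfying* (H0)–(H5), *with $K\equiv X$, $T(x,u)=u$, $M=[0,1]$, and no parameter $\lambda$, such that*
$$d_H(S(0),S(\mu))=1\qquad\text{for all }\mu\in(0,1].$$

(a) *$(Y,C)$ is any ordered space as in Section 2 with $\dim Y=\infty$, and $F$ has convex values contained in $3[-e,e]$.*

(b) *$Y=\mathbb R\times V$ for an infinite-dimensional real Hilbert space $V$, $C=\{(t,w):t\ge\|w\|\}$, and $F$ is single valued and strongly $C$-monotone.*

(c) *$A\subset Y$ is any prescribed nonempty bounded set that is not $C$-convex, $X$ has two points, and every value of $F$ is $\{0\}$ or a translate of $A$.*

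*Proof.* In each case $X=W\cup\{p\}$, where $W$ is a metric space of diameter at most $2$ and $p$ is an extra point at distance $1$ from every point of $W$. We take $\ell_1=\ell_2=0$, $\gamma_1=\gamma_2=1$, and $\alpha_1=\beta$, so (H1) and (H5) hold. It suffices to verify the other hypotheses and to show that $S(0)=X$, while $S(\mu)=W$ for $\mu>0$.

(a) Let $W=B_e^*$, with the norm $\|f\|=\sup_{z\in[-e,e]}|f(z)|$ on its linear span. Suppose that $W$ had a finite $\frac12$-net. Since $\dim Y=\infty$, some $z\ne0$ would be annihilated by the net. As $B_e^*$ separates points, we could scale $z$ so that $\max_{\xi\in W}|\xi(z)|=1$. Then $z\in[-e,e]$, so $|\xi(z)|\le\frac12$ for all $\xi\in W$, a contradiction.

Lemma 2.7 therefore gives a Lipschitz map $g:W\to W$ and $h\in(0,1]$ with $\|g(\eta)-\eta\|\ge h$ on $W$. Choose $g(p)\in W$ arbitrarily; the extended map is still Lipschitz. For $\eta\in W$, the convex set
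$$A_\eta=\{z-\eta(z)e:z\in[-e,e]\}\subset2[-e,e]$$
contains $0$ and satisfies
$$\inf\xi(A_\eta)=-\|\xi-\eta\|,\qquad A_\eta\subset A_{\eta'}+\|\eta-\eta'\|[-e,e].$$
For $x\in W$ and $y\in X$, define
$$F(x,y,\mu)=A_x,\qquad F(p,y,\mu)=A_{g(y)}-\mu e.$$
Then (H2) and (H3) hold, and $\xi\in S_\xi(\mu)$ for every $\xi\in W$. Hypothesis (H4) holds with $\beta=1$, because for $x,u\in W$,
$$\|\xi-x\|+\|\xi-u\|\ge\|x-u\|,\qquad\|\xi-g(u)\|+\mu+\|\xi-u\|\ge h.$$
The functional $g(y)$ vanishes on $F(p,y,0)$, so $p\in S(0)$. For $\mu>0$, we have $-\mu e\in F(p,y,\mu)$, so $p\notin S(\mu)$.

(b) Let $e=(1,0)$, and let $W$ be the closed unit ball of $V$. Then $B_e^*$ consists of the functionals $\xi_v(t,w)=t+\langle v,w\rangle$ with $v\in W$. By Lemma 2.7, take a Lipschitz $g:W\to W$ and $h\in(0,1]$ with $\|g(x)-x\|\ge h$. The unit vector field $n(x)=(g(x)-x)/\|g(x)-x\|$ is Lipschitz, and
$$\langle x,n(x)\rangle=\langle g(x),n(x)\rangle-\|g(x)-x\|\le1-h.$$
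For $x,y\in W$, define
$$\begin{aligned}F(x,y,\mu)&=(\langle x,y-x\rangle,\ x-y),&F(x,p,\mu)&=(\langle x,n(x)\rangle,\ -n(x)),\\F(p,y,\mu)&=(-1-\mu,\ n(y)),&F(p,p,\mu)&=0.\end{aligned}$$
This map is Lipschitz, so (H2) and (H3) hold. Also,
$$F(x,y,\mu)+F(y,x,\mu)=-\|x-y\|^2e,\qquad F(x,p,\mu)+F(p,x,\mu)=(\langle x,n(x)\rangle-1-\mu)e,$$
which gives (2.1) with $\beta=2$. For $v\in W$, the function $\xi_v(F(v,\cdot,\mu))$ vanishes identically, so $v\in S_{\xi_v}(\mu)$. Finally, $(-1-\mu,n(y))\in-\operatorname{int}C$ exactly when $\mu>0$.

(c) The open set $U=A+\operatorname{int}C$ is not convex. Choose $w\in\operatorname{conv}U\setminus U$. The set $\{t:w+te\in U\}$ has the form $(t_0,\infty)$ with $t_0\ge0$. Replacing $w$ by $w+t_0e$, we obtain
$$w\in\operatorname{conv}U\setminus U,\qquad w+\mu e\in U\quad\text{for all }\mu>0.$$
Since $\operatorname{conv}U$ is open, it contains $w-he$ for some $h>0$. Hence $\inf\xi(A-w)\le-h$ for all $\xi\in B_e^*$.

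Let $W=\{a\}$, and define $F(a,y,\mu)=\{0\}$ and $F(p,y,\mu)=A-w-\mu e$. Then (H2)–(H4) hold with $\beta=1$, and $a\in S_\xi(\mu)$ for all $\xi$ and $\mu$. The point $p$ is a solution exactly when $w+\mu e\notin U$, that is, when $\mu=0$. □

**Remark 3.11.** Fix $(Y,C)$ as in Section 2. By Theorems 3.6 and 3.10(a), hypotheses (H0)–(H5) imply the Hölder continuity of $S$ for every problem with a convex-valued objective if and only if $\dim Y<\infty$. By Theorem 3.10(c), in the absence of (2.1), the class of $C$-convex values cannot be enlarged by the translates of any other bounded set.
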